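# Polynomial-Time Upgrade Planning Within a Square-Root Factor, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective certification finds a safe upgrade route at the optimal query cost, but it assumes an exact solver for an NP-hard planning problem. We determine, up to the value of an exponent, what removing that solver costs. The problem is to find a path in an acyclic multigraph that meets a gain target and minimizes the cost of its distinct labels.

For $n$ nodes, $m$ edges, integer gains and target $u$, we give a randomized expected-polynomial-time planner with approximation factor $O(\sqrt{n\log n\,\log m\,\log(nu+n)})$. It meets the target exactly. The earlier square-root guarantee concerns undirected graphs without a target.

With global diagnostic access and Gaussian observations of known magnitude, the planner yields a policy within the same order of the optimal leading query cost, on feasible and infeasible instances alike. Its remainder is explicit at every graph size and confidence level.

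A polynomial loss is necessary: approximation within $n^{1/16-\varepsilon}$ is NP-hard. The exponents $1/16$ and $1/2$ do not match.

## 1 Introduction

Several edits in an upgrade sequence may depend on one uncertain fact, so a single test can certify them all. Anonymous (2026), called the source paper below, models this by a graph whose edges share labels with unknown signs. Its main theorem identifies the leading query cost with that of the cheapest useful positive route, where each label is charged once.

That theorem needs exact planning. The source paper's exact methods can take exponential time, and its bounded searches carry no approximation guarantee. Its hardness bound is logarithmic. It also fixes the graph before taking the confidence limit, and it leaves the optimal cost of reporting infeasibility open. Our question is how much evidence an efficient policy needs on a large graph.

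Two features separate this problem from classical label paths. First, upgrades are directed, so the endpoints of a paid edge cannot be merged. Second, a route must reach a gain target. Putting a price on unpaid edges does not enforce the target, because the best route can jump from cheap and insufficient to sufficient and very expensive.

We handle direction by counting the ways in which a sampled label set can fail locally. We handle the target by lowering the price gradually and deleting nodes between prices. The resulting planner is the main contribution. We then turn it into a policy and show that some polynomial factor must remain.

## 2 A precise planning contract

**Graph, labels, and gains.** The input is a directed acyclic graph with $n$ nodes, $m\ge n-1$ edges and $p$ labels. Parallel edges are allowed, so $m$ and $p$ can be far larger than $n^2$. A *route* is a path from $s$ to $t$. Several terminals can be joined to one new sink by free edges of gain zero. We assume that no edge enters $s$ or leaves $t$.

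Edge $e$ has a label and an integer gain $g_e\ge0$. A route $P$ is *eligible* if $g(P)=\sum_{e\in P}g_e\ge u$, for an integer $u\ge0$. Labels have rational costs $c_j\ge0$. The cost of $P$ is $\sum_{j\in U(P)}c_j$, where $U(P)$ is its set of labels.

**Signs and queries.** Label $j$ has an unknown mean $\theta_j\in\{-\gamma_j,\gamma_j\}$. A query returns an independent $\mathcal N(\theta_j,\sigma^2)$ observation. The numbers $\gamma_j,\sigma>0$ are known, and every label can be queried before deployment. In this model $c_j=\sigma^2/(2\gamma_j^2)$. Put $C_\Sigma=\sum_jc_j$ and $\ell=\log(1/\delta)$, with $\delta<1/2$.

An instance is *feasible* if some eligible route has only positive labels. A policy is *$\delta$-correct* if, on every instance, with probability at least $1-\delta$ it deploys such a route or correctly reports that none exists.

**The benchmark.** On a feasible instance, let $C^*_\theta$ be the least cost of a positive eligible route. On an infeasible instance, let

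$$
C^*_\theta=\min\Big\{\sum_jc_jx_j:\ x\ge0,\ \ x_j=0\text{ if }\theta_j>0,\ \sum_{j\in U(P)}x_j\ge1\text{ for all eligible }P\Big\}.\tag{1}
$$

Every $\delta$-correct policy needs $(C_\theta^*-o(1))\ell$ queries in expectation as $\delta\downarrow0$, whatever its running time. The feasible case is in the source paper. The infeasible case is the usual change-of-measure bound (Appendix C).

**Worked decision.** Suppose some labels have already been paid for. Three routes have gains $u-1$, $u$ and $3u$, and contain $0$, $1$ and $k$ unpaid edges. The second is the route we want. If an unpaid edge is charged $\pi$ units of gain, it beats the first only when $\pi<1$. It beats the third only when $\pi>2u/(k-1)$. For $u\ge k\ge 2$, no price selects it.

## 3 Sampling labels and trimming the graph

> **Sample–Trim, with budget $\Lambda$**
> 1. Draw a set of paid labels according to the current label weights.
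> 2. Halve the price of an unpaid edge repeatedly. At each price, keep only nodes whose best prefix and best suffix nearly reach the target. Charge suffixes four times as much as prefixes.
> 3. Stop if a kept node supplies an eligible route with few unpaid edges.
> 4. Otherwise raise the weights of labels that would have improved a prefix or suffix value, and repeat. Too many updates prove that the budget is insufficient.

**Theorem 1 (Planning with an exact gain target).** *For acyclic multigraphs with integer gains and target, there is a factor*

$$
\rho=O\Big(\sqrt{n\,\log n\,\log m\,\log(nu+n)}\Big)\tag{2}
$$

*with the following property. Given a budget $\Lambda>0$, Sample–Trim either returns an eligible route of cost at most $\rho\Lambda$ or reports that every eligible route costs more than $\Lambda$. Its output is always correct, and its expected running time is polynomial in the input length.*

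Doubling the budget gives a $2\rho$-approximation. For arbitrary nonnegative gains and $0<\eta<1$, round each gain down to a multiple of $\eta u/n$ and use target $(1-\eta)u$. Every eligible route meets the new target. This replaces the last logarithm in (2) by $\log(n/\eta)$.

**Why a square root appears.** Call an edge *improving* if making it free would raise a computed prefix or suffix value. When trimming fails with allowance $D$, every eligible route has more than $D$ improving edges.

Split the topological order recursively, and group each edge by the split it crosses. A route uses at most one edge of each group. Within a group on $k$ nodes, the improving edges at one price are determined by $O(k)$ numbers, however many parallel edges there are.

Sampling at rate $K$ therefore misses only about $k/K$ weight in that group, and about $n/K$ over all groups, up to logarithms. This is less than $D$ when $K$ and $D$ are both about $\sqrt n$.

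**Why the target is met exactly.** The previous round guarantees that no remaining route reaches the target after paying price $2\pi$. A competitive suffix chosen at price $4\pi$ therefore cannot use many unpaid edges unless its prefix does too. A prefix chosen at price $\pi$ that has used $5D$ unpaid edges has accumulated enough real gain to take this suffix and still be eligible. So the planner can leave an expensive route part of the way along.

Without a target, cycles can be allowed and the bound is sharper.

**Proposition 2 (Arbitrary directed graphs).** *For $u=0$, Theorem 1 holds on every directed multigraph with $\rho=O(\sqrt{n\log n})$.*

**Where the method fits in prior theory.** Hassin et al. (2007) give an $O(\sqrt n)$ approximation for undirected label paths without a target. Goel et al. (2009) give $O(n^{2/3})$ for submodular path costs in undirected graphs. Two elementary bounds apply here. Charging every edge separately loses $O(n)$, and first buying frequent labels loses $O(\sqrt m)$ at unit costs. We know of no earlier bound sublinear in $n$ for directed multigraphs, with or without a target.

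Two ingredients are borrowed. The reweighting follows Clarkson (1995) and Brönnimann & Goodrich (1995). Counting the obstructions that a random sample can miss is the idea behind the directed-spanner algorithm of Berman et al. (2013). The additions here are the local count and the trimming argument.

## 4 One efficient policy for both answers

The policy screens all labels at moderate confidence. If the screened instance is feasible, it plans a route. Otherwise it uses the planner to find an approximate solution of (1). It verifies the proposed answer on fresh observations, and it tests every label if verification fails.

**Theorem 3 (Query cost at every size and confidence).** *In the model of Section 2, there is a $\delta$-correct policy whose query count $N$ satisfies, on every instance,*

$$
\mathbb E_\theta N\le20\rho\,C^*_\theta\log\frac2\delta+C_\Sigma\Big(20\log\Big(p\log\frac{2p}\delta\Big)+10\Big)+4p.\tag{3}
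$$

*Apart from summing observations and comparing the sums with thresholds, it runs in expected time polynomial in the input length.*

The separation of screening from verification is due to Karnin (2016), and the source paper applies it to this model. General fixed-confidence methods attain the optimal constant if one can solve their allocation problems (Chernoff, 1959; Degenne & Koolen, 2019). Theorem 3 needs no such solver. Its negative answer combines partial evidence from many labels, so it does not certify an integral blocking set.

## 5 A polynomial factor is unavoidable

**Theorem 4 (Limit of efficient planning).** *Fix $\varepsilon>0$, and let $r(G)$ be either $n^{1/16-\varepsilon}$ or $p^{1-\varepsilon}$. With unit costs and $u=0$, approximating the cheapest route within $r(G)$ is NP-hard.*

*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no $\delta$-correct policy with expected running time polynomial in the input length $|G|$ and $\ell$ guarantees*

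$$
\mathbb E_\theta N\le r(G)\,C_\theta^*\,\ell+\operatorname{poly}(|G|)\log(e+\ell).
$$

The reduction runs an exact-cover computation under many fingerprints. Labels record individual fingerprint values. A small label set supports few partial sums under many different fingerprints, and this forces some run to be correct.

Earlier worst-case bounds, inherited through red-blue covering, are subpolynomial (Carr et al., 2000; Dinur & Safra, 2004; Dinur et al., 2015). Polynomial bounds were known under dense-versus-random conjectures (Kumar et al., 2021; Chlamtáč et al., 2023). Marx (2013) uses hashing to produce gaps for monotone circuits. Direct polynomial-gap reductions for nearest codeword and closest vector appeared in 2026; see Gao (2026).

## 6 Scope and conclusion

For integer targets of polynomial size, the best efficient approximation exponent in $n$ lies between $1/16$ and $1/2$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. We have not determined it, and we have not improved the elementary $\sqrt m$ bound on sparse graphs. The factor $\sqrt{\log u}$ becomes significant when an exact target has very many bits.

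The policy assumes global access, exact sharing and known magnitudes. It screens every label, so the remainder in (3) can dominate at moderate confidence. No experiments were run.

## AI use statement

This paper, including its proofs, was produced by an AI system and has not been independently reviewed.

## A Reweighting

Let $J$ be a set of at most $p$ labels with costs $c_j\ge1/p$. Start from weights $w_j=1$, and always write

$$
y_j=\frac{w_j}{c_j\sum_{i\in J}w_i},\qquad\text{so that } c\cdot y\le1.
$$

An *update* by a vector $a\in[0,1]^J$ is allowed when $a\cdot y\le1/4$. It multiplies each $w_j$ by $1+a_j/(pc_j)$.

**Lemma 5 (Few updates).** *Suppose that some $x\ge0$ has $c\cdot x\le1$ and $a\cdot x\ge1$ for every vector $a$ used. Then there are at most $4p\log p$ updates.*

*Proof.* An update multiplies $\sum_jw_j$ by $1+a\cdot y/p\le e^{1/(4p)}$. Since $\log(1+z)\ge z/2$ on $[0,1]$, it raises $\sum_jc_jx_j\log w_j$ by at least $1/(2p)$. After $T$ updates,

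$$
\frac T{2p}\le\sum_jc_jx_j\log w_j\le\log\sum_jw_j\le\log p+\frac T{4p}.\qquad\square
$$

## B The planner

Cap every gain at $u$, which preserves eligibility. Put

$$
\pi_0=nu+1,\qquad R=\lceil\log_2(n\pi_0)\rceil+1,\qquad\pi_i=\pi_0/2^i.
$$

### B.1 Trimming

Fix a set $B$ of paid labels and an integer $1\le D\le n$. Let $\operatorname{len}(P)$ count the edges of $P$ whose labels are outside $B$. Define

$$
\operatorname{val}_\pi(P)=g(P)-\pi\operatorname{len}(P).
$$

If an eligible route has no unpaid edge, return it. Otherwise let $W_0$ contain all nodes. For $i=1,\dots,R$, run the following round with $\pi=\pi_i$.

1. For $v\in W_{i-1}$, let $\psi(v)$ be the largest $\operatorname{val}_{4\pi}$ of a $v$–$t$ path inside $W_{i-1}$. Store a maximizing path $Q_v$.
2. Scan $W_{i-1}$ in topological order. Set $\varphi(s)=0$. For $v\ne s$, let $\varphi(v)$ be the maximum of $\varphi(v')+\operatorname{val}_\pi(e)$ over edges $e=(v',v)$ with $v'$ already in $W_i$. Store the resulting $s$–$v$ path $F_v$. Put $v$ in $W_i$ if
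$$\varphi(v)+\psi(v)\ge u-5\pi D.\tag{4}$$
3. If some $F_vQ_v$ with $v\in W_i$ is eligible and has at most $10D$ unpaid edges, return it.

An empty maximum is $-\infty$. Call an edge $e=(v',v)$ inside $W_{i-1}$ *improving in round $i$* if

$$
g_e+\psi(v)>\psi(v'),\qquad\text{or}\qquad v'\in W_i\ \text{ and }\ \varphi(v')+g_e>\varphi(v).\tag{5}
$$

An edge is *improving* if this happens in some round. By the definitions of $\varphi$ and $\psi$, a paid edge is never improving.

**Lemma 6 (Failure leaves many improving edges).** *If trimming returns nothing, every eligible route has more than $D$ improving edges.*

*Proof.* We first prove by induction that

$$
\operatorname{val}_{\pi_i}(P)<u\quad\text{for every route }P\text{ inside }W_i.\tag{6}
$$

For $i=0$, a fully paid route is ineligible, and every other route has negative value.

Assume (6) for $i-1$, and put $\pi=\pi_i$. For $v\in W_i$, write $f=\operatorname{len}(F_v)$ and $f'=\operatorname{len}(Q_v)$. The route $F_vQ_v$ lies inside $W_{i-1}$. By (4) and the induction hypothesis,

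$$
u-5\pi D+\pi f+4\pi f'\ \le\ g(F_vQ_v)\ <\ u+2\pi(f+f').\tag{7}
$$

In particular, $2f'<f+5D$.

Suppose some $v\in W_i$ has $f\ge5D$, and take the first one in topological order. Its path $F_v$ extends the stored path of an earlier node of $W_i$ by one edge, so $f=5D$. Then $f'<5D$, and (7) makes $F_vQ_v$ eligible. Step 3 would have returned a route. Hence $\operatorname{len}(F_v)<5D$ throughout $W_i$.

If $t\notin W_i$, then (6) is vacuous. If $t\in W_i$, then $F_t$ was not returned and so is ineligible. Gains are integers, which gives

$$
\varphi(t)\le g(F_t)\le u-1.\tag{8}
$$

Every route inside $W_i$ has $\operatorname{val}_\pi\le\varphi(t)$. This proves (6).

Now suppose that an eligible route $P$ has at most $D$ improving edges. We show that $P$ lies inside every $W_i$. Assume it lies inside $W_{i-1}$. Each edge $e=(v',v)$ of $P$ satisfies $\psi(v')\ge g_e+\psi(v)-4\pi$. If $e$ is not improving, the same holds without the term $4\pi$. Thus, for every $v$ on $P$,

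$$
\psi(v)\ge g(P[v,t])-4\pi D.
$$

Likewise, if all nodes before $v$ on $P$ belong to $W_i$, then

$$
\varphi(v)\ge g(P[s,v])-\pi D.
$$

Adding the two bounds gives (4), so $v\in W_i$. Induction along $P$ puts the whole route inside $W_i$.

In the last round, $\varphi(t)\ge u-\pi_RD>u-1$. This contradicts (8). $\square$

### B.2 Counting failures locally

Split the topological order into two nearly equal intervals, and continue recursively down to single nodes. Call each interval that gets split a *group*. There are $n-1$ groups, and $\sum_I|I|\le n\lceil\log_2n\rceil$.

Assign each edge to the smallest group containing both endpoints. The edge crosses that group's split, so a route has at most one edge in any group.

Let $C_I(B)$ be the set of labels of improving edges assigned to $I$. It is disjoint from $B$. Let $\mathcal C_I$ be the family of all sets $C_I(B)$, as $B$ ranges over the paid sets on which trimming fails.

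**Lemma 7 (Few local patterns).** $|\mathcal C_I|\le\big(16(m+1)^2\big)^{R|I|}$.

*Proof.* Fix a round. For each node of $I$, record whether it is in $W_{i-1}$, whether it is in $W_i$, and whether each of $\varphi$ and $\psi$ is defined and finite there. There are at most $16^{|I|}$ records.

Given the record, each condition in (5) is either already decided or is a fixed strict affine inequality in the finite values of one function on $I$. A list of $m$ strict affine inequalities in $k$ variables has at most $\sum_{l\le k}\binom ml\le(m+1)^k$ truth patterns. Indeed, after all thresholds are raised by a sufficiently small amount, each pattern occurs in an open cell of the hyperplane arrangement.

Apply this bound to both functions and multiply over the rounds. $\square$

### B.3 Proof of Theorem 1

Define

$$
H=n\log(4n)+Rn\lceil\log_2n\rceil\log\big(16(m+1)^2\big),\qquad D=\lceil\sqrt H\,\rceil,\qquad\rho=27D.
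$$

This $\rho$ has the order stated in (2). By Lemma 7, $\sum_I\log(4n|\mathcal C_I|)\le H$ whenever trimming can fail.

Scale costs so that $\Lambda=1$. Delete edges whose labels cost more than one. If $D>n$, a longest-path computation suffices, because any remaining eligible route costs less than $n<\rho$.

Otherwise, permanently pay for all labels of cost below $1/p$. Their total cost is at most one. Let $J$ contain the other remaining labels, with weights as in Appendix A. Put $K=4D$ and repeat this trial.

1. Form $B$ from the permanent labels by adding each $j\in J$ independently with probability $\min\{1,Ky_j\}$. Discard the trial if the added labels cost more than $4K$.
2. Run trimming. If it returns a route, output that route.
3. Otherwise set $a_j=\min\{1,|\{I:j\in C_I(B)\}|/D\}$. Update by $a$ if $a\cdot y\le1/4$.

After more than $4p\log p$ updates, report that the budget is insufficient.

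*Correctness.* A returned route is eligible and costs at most $1+4K+10D\le\rho$.

Suppose an eligible route $P$ costs at most one, and let $x$ be the indicator of $U(P)\cap J$. When trimming fails, Lemma 6 gives more than $D$ improving edges on $P$, all in different groups. Therefore $a\cdot x\ge1$. Lemma 5 shows that the budget is never wrongly rejected.

*Running time.* The added labels have expected cost at most $K$, so a trial is discarded with probability at most $1/4$.

A fixed set $C\subseteq J$ is missed with probability at most $e^{-Ky(C)}$, where $y(C)=\sum_{j\in C}y_j$. By a union bound, with probability at least $3/4$ the sample meets every $C\in\mathcal C_I$ with $Ky(C)>\log(4n|\mathcal C_I|)$, for every $I$. On that event, a failure of trimming gives

$$
a\cdot y\le\frac1D\sum_Iy(C_I(B))\le\frac H{DK}\le\frac14.
$$

Thus each trial returns a route or makes an update with probability at least $1/2$. A trial consists of $O(R)$ longest-path computations, and all numbers have polynomial length. $\square$

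### B.4 Proof of Proposition 2

Put $D=\lceil\sqrt{n\log n}\,\rceil$ and replace trimming as follows. Let $L_i$ contain the nodes whose minimum number of unpaid edges from $s$ is $i$. If $t\in L_i$ for some $i\le D$, return a minimizing path.

Otherwise choose $0\le i<D$ with $|L_i|+|L_{i+1}|\le2n/D$. Every route uses an edge from $L_i$ to $L_{i+1}$, and all such edges are unpaid. Let $a$ be the indicator of their labels.

The pair $(L_i,L_{i+1})$ has at most $(2n+1)^{2n/D}$ possible values. The preceding proof therefore applies with $K=4\log4+(8n/D)\log(2n+1)$. It gives cost at most $1+4K+D=O(\sqrt{n\log n})$. $\square$

## C The policy

### C.1 The infeasible benchmark

Let $N_j$ count the queries of label $j$. Suppose $\theta'$ differs from $\theta$ exactly on a set $S$. For any event $E$ determined by the run, the change-of-measure inequality (Kaufmann et al., 2016) gives

$$
\sum_{j\in S}\frac{\mathbb E_\theta N_j}{c_j}\ \ge\ \operatorname{kl}\big(\mathbb P_\theta(E),\mathbb P_{\theta'}(E)\big),\tag{9}
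$$

where kl is binary relative entropy. If $\mathbb P_{\theta'}(E)\le\delta$, the right side is at least $\mathbb P_\theta(E)\ell-\log2$.

Let $\theta$ be infeasible. Flip the negative labels of any eligible route, and let $E$ be the report of infeasibility. For small $\delta$, the numbers $\mathbb E_\theta N_j/(c_j((1-\delta)\ell-\log2))$ on the negative labels then satisfy the constraints in (1). This proves the lower bound stated in Section 2.

### C.2 Computing a fractional obstruction

**Lemma 8.** *Given an infeasible sign vector $\theta$, one can compute in expected polynomial time a feasible point $x\in[0,1]^p$ of (1) with $c\cdot x\le10\rho C^*_\theta$.*

*Proof.* If there is no eligible route, take $x=0$. Otherwise $C^*_\theta\ge\min_jc_j$. Try guesses $\Gamma$ by doubling from this minimum, and scale costs by $1/\Gamma$.

Give $x_j=1$ to each negative label of scaled cost below $1/p$, and delete its edges. Let $J$ contain the other negative labels, with weights as in Appendix A. Repeatedly call Theorem 1 with cost $y_j$ on $J$, cost zero elsewhere, and budget $1/(4\rho)$.

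- If it returns a route $P$, update by the indicator of $U(P)\cap J$. This is allowed because the route costs at most $1/4$.
- If it rejects the budget, put $x_j=\min\{1,4\rho y_j\}$ on $J$ and stop. This $x$ is feasible and has scaled cost at most $4\rho+1$.

Abandon a guess after more than $4p\log p$ updates. If $\Gamma\ge C^*_\theta$, an optimum of (1), restricted to $J$, satisfies the hypothesis of Lemma 5. Such a guess is not abandoned. Hence the procedure stops with $\Gamma\le2C^*_\theta$. $\square$

### C.3 Proof of Theorem 3

Put $A=\log(2/\delta)$, $L=\log(2p/\delta)$ and $b=\log(pL)$. For $k$ fresh queries of label $j$, let $Z_j$ be the log likelihood ratio in favor of a claimed sign. If the claim is true, then $Z_j\sim\mathcal N(\mu,2\mu)$ with $\mu=k/c_j$, and so

$$
\mathbb P(Z_j\le0)\le e^{-\mu/4},\qquad\mathbb P(Z_j\le\mu/2)\le e^{-\mu/16}.\tag{10}
$$

If the claim is false, then $\mathbb Ee^{Z_j}=1$ and $\mathbb P(Z_j\ge z)\le e^{-z}$.

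The policy has four steps.

1. Estimate each sign from $\lceil4c_jb\rceil$ queries.
2. If the estimated instance is feasible, find a $2\rho$-approximate eligible route on its positive labels, and let $x$ indicate that route's labels. Otherwise obtain $x$ from Lemma 8.
3. For each $j$ with $x_j>0$, take $\lceil c_j(2x_jA+16b)\rceil$ fresh queries. If every such $j$ has $Z_j\ge x_jA$ in favor of its estimated sign, give the proposed answer.
4. Otherwise estimate every sign again from $\lceil4c_jL\rceil$ queries, and answer by a longest-path computation on the estimated positives.

*Error.* Condition on Steps 1 and 2. A route containing a negative label passes Step 3 with probability at most $e^{-A}$.

If infeasibility is wrongly proposed, fix a positive eligible route $P$. Every tested label on $P$ is falsely claimed to be negative. By independence, all of them pass with probability at most $\exp(-A\sum_{j\in U(P)}x_j)\le e^{-A}$.

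Step 4 errs with probability at most $pe^{-L}=\delta/2$. The total error is at most $\delta$.

*Cost.* Steps 1 and 3 use at most $2A\,c\cdot x+20bC_\Sigma+2p$ queries. If the screen is correct, then $c\cdot x\le10\rho C^*_\theta$.

By (10), the screen is wrong with probability at most $pe^{-b}=1/L$. Since always $c\cdot x\le C_\Sigma$, this event adds at most $2C_\Sigma$ in expectation.

After a correct screen, Step 3 fails with probability at most $1/L$. Step 4 is therefore reached with probability at most $2/L$, and it adds at most $8C_\Sigma+2p$. Summing gives (3). $\square$

## D Inapproximability

Let $q$ be prime. For $f\in\mathbb F_q[X]$ and $z\in\mathbb F_q$, define the fingerprint

$$
f[z]=\big(f(z),f(z+1),\dots,f(z+k-1)\big).
$$

The next lemma is the list-recovery argument of Guruswami & Rudra (2008) and Guruswami et al. (2009), with additive shifts.

**Lemma 9.** *Let $1\le h,M\le q$, and let $S\subseteq\mathbb F_q^{k+1}$ have fewer than $h^{k+1}$ points. Call a polynomial $f$ of degree below $M$ heavy if $(z,f[z])\in S$ for at least $hkM$ values of $z$. There are fewer than $q^k$ heavy polynomials.*

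*Proof.* Counting coefficients gives a nonzero polynomial $T(X,Y_0,\dots,Y_{k-1})$ that vanishes on $S$ and has individual degrees below $h$. For heavy $f$, the polynomial $T(X,f(X),\dots,f(X+k-1))$ has degree below $hkM$ and at least $hkM$ roots. It is therefore zero.

The Artin–Schreier polynomial $X^q-X-1$ is irreducible over $\mathbb F_q$. Let $\xi$ be one of its roots. Then $f(\xi+i)=f(\xi)^{q^i}$, so $f(\xi)$ is a root of

$$
T\big(\xi,Y,Y^q,\dots,Y^{q^{k-1}}\big).
$$

This polynomial is nonzero, because $\xi$ has degree $q\ge h$ and different monomials in the $Y_i$ give different powers of $Y$. Its degree is below $q^k$. Finally, $f\mapsto f(\xi)$ is injective on polynomials of degree below $q$. $\square$

### D.1 Proof of the first part of Theorem 4

We reduce from Exact Cover, with $M$ sets $S_1,\dots,S_M$ over a universe $\Omega\subseteq\{0,\dots,M-1\}$. Padding with empty sets makes $M$ as large as needed. Fix integers $d>k\ge1$ and a large constant $\alpha$. Choose a prime $q\in[M^\alpha,2M^\alpha]$, and put

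$$
h=\lfloor q^{1-k/d}/M^3\rfloor,\qquad a_i=\sum_{e\in S_i}X^e,\qquad\tau=\sum_{e\in\Omega}X^e.
$$

Since $q>M$, a subfamily is an exact cover exactly when its polynomials sum to $\tau$ over $\mathbb F_q$.

*Construction.* Labels are points of $\mathbb F_q^{k+1}$. For each $\mathbf z\in\mathbb F_q^d$, write $f[\mathbf z]=(f[z_1],\dots,f[z_d])$ and build one block.

Its nodes are the pairs $(i,v)$ with $0\le i\le M$ and $v\in(\mathbb F_q^k)^d$. For each $\beta\in\{0,1\}$, join $(i-1,v)$ to $(i,v')$, where $v'=v+\beta a_i[\mathbf z]$, by a path of $d$ edges. Label these edges $(z_1,v'_1),\dots,(z_d,v'_d)$.

The block's entry is $(0,0)$ and its exit is $(M,\tau[\mathbf z])$. Connect all blocks in series. The graph is acyclic and has polynomial size.

*An exact cover gives a cheap route.* Follow the cover's partial sums in every block. This uses at most $Mq$ distinct labels.

*A cheap route gives an exact cover.* Suppose a route has a label set $S$ with $|S|<h^{k+1}$. Let $\mathcal H$ consist of zero and the heavy polynomials, so $|\mathcal H|\le q^k$. Call $\mathbf z$ *bad* if either of the following holds.

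- Some non-heavy $f'=f+\beta a_i$, with $f\in\mathcal H$, has $(z_l,f'[z_l])\in S$ for all $l$.
- Some $f\in\mathcal H\setminus\{\tau\}$ has $f[\mathbf z]=\tau[\mathbf z]$.

There are at most $(M+2)q^k$ candidates in total. The coordinates of a uniform $\mathbf z$ are independent, so each candidate makes $\mathbf z$ bad with probability at most $(hkM/q)^d$. The total is at most $(M+2)(k/M^2)^d<1$.

Take a block whose $\mathbf z$ is not bad. The route's choices there define $f_0=0$ and $f_i=f_{i-1}+\beta_ia_i$. For each $i\ge1$, all $d$ labels of $f_i$ lie in $S$. By induction every $f_i$ lies in $\mathcal H$. At the exit, $f_M[\mathbf z]=\tau[\mathbf z]$, so $f_M=\tau$. This is an exact cover.

*Parameters.* For fixed $k$ and $d$, the gap and the sizes are

$$
\frac{h^{k+1}}{Mq}=q^{(k+1)(1-k/d)-1-O(1/\alpha)},\qquad n=q^{d(k+1)+O(1/\alpha)},\qquad p\le q^{k+1}.
$$

With $(k,d)=(1,4)$, the gap is $n^{1/16-O(1/\alpha)}$. With $d=k^2$, its exponent in $p$ tends to one as $k$ and then $\alpha$ grow. To ensure that a route always exists, add one more route that uses every label. This changes none of the bounds. $\square$

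### D.2 Proof of the second part

Take the reduction with $\varepsilon/2$ in place of $\varepsilon$, and choose noise and magnitudes so that $c_j=1$. Simulate the supposed policy with all signs positive.

Let $\lambda_j$ be the probability that it deploys label $j$. Flipping that one sign in (9) gives $\mathbb EN_j\ge\lambda_j\ell-\log2$. The exp. number of deployed labels is therefore at most $(\mathbb EN+p\log2)/\ell$. For $\ell$ equal to a sufficiently large polynomial in $|G|$, this is at most $r(G)C^*_\theta+1$.

If an exact cover exists, Markov's inequality shows that, with probability at least $1/2-\delta$, the policy returns a route with at most $2r(G)Mq+2$ labels. For large $M$ this is fewer than $h^{k+1}$, so no such route exists without an exact cover.

Truncate the run at a large multiple of its expected-time bound, and simulate the bits of the observations that it reads to small total variation error. This gives a randomized polynomial-time algorithm for Exact Cover. $\square$
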